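# Truncated Newton-CG Without Vanishing Forcing Terms: Local Rates for Strongly Convex Problems with Semismooth Gradient

Claude

*Autonomous unpublished manuscript*

***Abstract*—The truncated Newton method with conjugate gradient (CG) inner iterations and Armijo line search (TNCG) is a standard solver for linear classification. For strongly convex objectives with semismooth gradient, Galli and Lin proved Q-superlinear convergence when the forcing terms tend to zero, and left open whether a generic constant forcing term gives Q-linear convergence. Our first contribution is a positive answer for the same objectives. Without preconditioning, the iterates converge Q-linearly in the Euclidean norm however early CG is stopped, provided it takes one step. The second contribution is the worst-case rate, up to constants depending only on the line search, as a function of the forcing term η and of a sufficiently large condition number κ. For an Armijo parameter below 1/2, the worst Q-factor q satisfies q²/(1−q²) ≍ min{κ, κ²η²} under the residual criterion and q²/(1−q²) ≍ min{κ, κ²η} under the quadratic criterion. For each fixed η, a factor 1−O(1/κ) already occurs for l2-loss SVM. The third contribution is the optimal constant in the residual bound implied by the quadratic criterion.**

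***Index Terms*—Truncated Newton, Conjugate gradient, Semismoothness, Q-linear convergence, Truncation criteria.**

## I. Introduction

Given instances $x_i\in\mathbb R^n$ with labels $y_i=\pm1$ and a parameter $C>0$, a linear classifier is trained by solving

$$\min_w\ f(w)=\tfrac12w^Tw+C\sum\nolimits_{i=1}^l\xi(y_iw^Tx_i).\tag{1}$$

Logistic regression uses $\xi(a)=\log(1+e^{-a})$, and the l2-loss Support Vector Machine (SVM) uses $\xi(a)=(1-a)_+^2$, where $a_+=\max\{a,0\}$. In both cases $f$ is strongly convex and $\nabla f$ is semismooth. For the l2 loss, $f$ is in general not twice differentiable.

Galli and Lin [1] analyzed TNCG for such functions. Their main local result [1, Theorem 2] assumes that the forcing terms $\eta_k$, which control the accuracy of CG, tend to zero. It concludes that unit steps are eventually accepted and that convergence is Q-superlinear. In their experiments, however, the adaptive forcing term almost always stays at its cap of $0.5$. For a generic constant forcing term they obtain linear convergence of the function values, and they pose Q-linear convergence of the iterates as an open question [1, Section V-C].

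Our first contribution removes the assumption $\eta_k\to0$. For strongly convex $f$ with semismooth gradient and local condition number $\kappa$, unpreconditioned TNCG has Euclidean Q-factor at most $1-\sigma/\kappa$ under every truncation rule that takes at least one CG step. Here $\sigma>0$ depends only on the line search. Acceptance of the unit step is not required. The bound improves as the forcing term decreases, and [1, Theorem 2] is its limiting case.

The second contribution is a set of matching lower bounds, for large $\kappa$ and an Armijo parameter below $1/2$. They determine the worst-case rate in this function class up to constants, for both the residual and the quadratic criterion. They also show that the unit step can be rejected forever. For each fixed forcing term, we further give l2-loss SVM problems on which every iteration reduces the error only by a factor $1-O(1/\kappa)$.

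The third contribution concerns [1, Theorem 3], which bounds the relative residual under the quadratic criterion by $\frac{\kappa-1}{2}\sqrt{\eta_k}$. We replace this constant by $(\sqrt\kappa-1)/\sqrt2$ and show that it cannot be lowered.

Section II discusses earlier work and Section III describes the method. Section IV proves the main convergence theorem. Section V treats the truncation criteria and states the lower bounds, which are proved in the appendices. Section VI considers preconditioning and Section VII concludes. All results assume exact arithmetic.

## II. Related Works

For $f\in C^2$, Dembo, Eisenstat and Steihaug [2] showed that any constant forcing term $\eta<1$ in the residual criterion gives local Q-linear convergence. The asymptotic factor is at most $\eta$, in a norm weighted by the Hessian at the solution. For semismooth equations, Martínez and Qi [3] proved Q-linear convergence of the unit-step method for sufficiently small $\eta$, and showed that $\eta<1$ is not enough for general inexact steps; see also [4, Chapter 7]. In our setting that argument requires $\kappa\eta<1$. We avoid this restriction by using the fact that the step comes from CG.

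Superlinear convergence with a line search rests on the unit-step theorem of Facchinei [5]; see [6] and [1]. That theorem needs superlinearly convergent directions, so it does not cover constant forcing terms. For these, [1] relies on the function-value analysis of [7]. More recent studies such as [8], [9] concern regularized Newton methods. We know of no work that settles the question in [1].

The quadratic criterion is due to Nash and Sofer [10], and a related rule is used for piecewise quadratic functions in [11]. The residual bound in [1] builds on work of Nash.

We use several classical ideas. Hestenes and Stiefel [12] proved that the Euclidean error of CG decreases, and the identities in Lemma 1 are a form of theirs. What we add is the comparison of a damped CG step with a gradient step in Lemma 2. One estimate in Theorem 2 is a form of the Shisha–Mond inequality [13]. Our lower bounds are modeled on the two-cycles of steepest descent and restarted CG studied by Akaike [14] and Forsythe [15].

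## III. The TNCG Method

We allow any objective with the following properties.

**Assumption 1.** *The function $f$ is strongly convex with minimizer $w^*$. Its gradient is locally Lipschitz, and is semismooth at $w^*$.*

Let $\partial\nabla f$ be Clarke's generalized Hessian. Fix a ball $\mathcal N$ centered at $w^*$ and constants $0<\mu\le L$ such that

$$\mu I\preceq H\preceq LI\qquad\text{for all }H\in\partial\nabla f(w),\ w\in\mathcal N.\tag{2}$$

Put $\kappa=L/\mu$. Norms are Euclidean unless marked otherwise.

**Algorithm 1 (TNCG).** Given $w_1$ and $\gamma,\delta\in(0,1)$, repeat for $k=1,2,\dots$:

1. Let $g_k=\nabla f(w_k)$ and $H_k\in\partial\nabla f(w_k)$. Obtain $s_k$ by one or more CG steps on $H_ks=-g_k$, starting from zero.
2. Let $\omega_k$ be the largest $\omega\in\{1,\delta,\delta^2,\dots\}$ with
$$f(w_k+\omega s_k)\le f(w_k)+\gamma\omega g_k^Ts_k.\tag{3}$$
3. Set $w_{k+1}=w_k+\omega_ks_k$.

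Dropping $k$, let $s^{(j)}$ be the CG iterates, $r^{(j)}=g+Hs^{(j)}$ the residuals, and $Q_j=g^Ts^{(j)}+\frac12s^{(j)T}Hs^{(j)}$. The two criteria of interest stop at the first $j\ge1$ such that

$$\text{(residual)}\qquad\|r^{(j)}\|/\|g\|\le\eta_k,\tag{4}$$

$$\text{(quadratic)}\qquad j\,(Q_j-Q_{j-1})/Q_j\le\eta_k,\tag{5}$$

where $\eta_k\in(0,1)$. CG also stops if the residual vanishes.

We assume that no $w_k$ equals $w^*$, since otherwise the method terminates. Under any truncation $w_k\to w^*$ [1, Section IV-A]. We study the Q-factor

$$q=\limsup_{k\to\infty}\frac{\|w_{k+1}-w^*\|}{\|w_k-w^*\|}.$$

## IV. Local Convergence of TNCG

### A. A Damped CG Step Compared with a Gradient Step

Consider one positive definite system, and let $s=s^{(j)}$ with $j\ge1$. Define

$$e=H^{-1}g,\qquad z=e+s,\qquad E_i=r^{(i)T}H^{-1}r^{(i)},\qquad\Delta_i=E_{i-1}-E_i.$$

Thus $-e$ is the Newton direction and $z$ is the error caused by truncation. The residuals are mutually orthogonal, $s^{(i)}$ lies in the span of $r^{(0)},\dots,r^{(i-1)}$, and $E_0>\dots>E_j$. In particular,

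$$D:=-g^Ts=s^THs=E_0-E_j\ \ge\ \Delta_1=\frac{\|g\|^4}{g^THg}\ \ge\ \frac{\|g\|^2}{\|H\|}.\tag{6}$$

**Lemma 1.** *With $m_i=\|r^{(i)}\|^{-2}$,*

$$\|s\|^2=\sum_{i<j}m_i(E_i-E_j)^2,\qquad-e^Ts=\sum_{i<j}m_iE_i(E_i-E_j).\tag{7}$$

*Moreover, $g^Tz=E_j$ and $-e^Ts\ge(E_0/D)\|s\|^2\ge\|s\|^2$.*

*Proof.* Since $e=H^{-1}r^{(i)}-s^{(i)}$, orthogonality gives $e^Tr^{(i)}=E_i$. For $i\le j$,

$$z^Tr^{(i)}=r^{(j)T}(e+s^{(i)})=E_j.$$

The case $i=0$ is $g^Tz=E_j$. Subtracting the two identities gives $s^Tr^{(i)}=E_j-E_i$. Hence $s=-\sum_{i<j}m_i(E_i-E_j)r^{(i)}$, which yields (7). Finally, $E_i\le E_0$ implies $E_i\ge(E_0/D)(E_i-E_j)$, and we compare the two sums term by term. □

**Lemma 2.** *If $\tau\ge0$ and $\tau D/\|s\|^2\le\omega\le1$, then*

$$\|e+\omega s\|\le\|e-\tau g\|.$$

*Proof.* Because $-e^Ts\ge\|s\|^2$, the left side is nonincreasing in $\omega\in[0,1]$. It therefore suffices to take $\omega=\tau D/\|s\|^2$. By Lemma 1 and $D\le\|g\|\|s\|$,

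$$\|e+\omega s\|^2\le\|e\|^2-2\tau E_0+\tau^2\frac{D^2}{\|s\|^2}\le\|e\|^2-2\tau e^Tg+\tau^2\|g\|^2.\qquad\square$$

The quantity $D/\|s\|^2$ in Lemma 2 is also the one that bounds the Armijo step from below. For this reason backtracking does not cost an additional factor of $\kappa$.

### B. Q-Linear Convergence

Let $z_k,D_k$ be the values of $z,D$ at iteration $k$. We say that the truncation has *level* $t\ge0$ if

$$L\|z_k\|^2\le t^2D_k\qquad\text{for all large }k.\tag{8}$$

Section V gives levels for (4) and (5).

**Theorem 1.** *Let Assumption 1 hold, let $\{w_k\}$ be generated by Algorithm 1, and put $\sigma=\min\{1,2\delta(1-\gamma)\}$.*

1. *For every truncation rule, $q\le1-\sigma/\kappa$.*
2. *If the truncation has level $t$, then $q^2\le1-\sigma/(1+2t^2)$.*
3. *If it has level $t$ with $t^2<1-2\gamma$, then $\omega_k=1$ for all large $k$, and $q^2\le t^2/(1+t^2)$.*

*Proof.* Take $k$ large, drop the index, and write $h=w_k-w^*$. Let $\Gamma$ be the directional derivative of $\nabla f$ at $w^*$, which is positively homogeneous. Semismoothness implies that both $\nabla f(w^*+h)$ and $Hh$ equal $\Gamma(h)+o(\|h\|)$ as $h\to0$ [16]. Therefore, uniformly in $\theta\in[0,1]$,

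$$\begin{gathered}e=h+o(\|h\|),\qquad\nabla f(w^*+\theta h)=\theta g+o(\|h\|),\\ f(w^*+\theta h)-f(w^*)=\tfrac12\theta^2E_0+o(\|h\|^2).\end{gathered}\tag{9}$$

The last relation follows by integrating the second. With $y=e+\omega_ks$, the first relation gives $q=\limsup\|y\|/\|e\|$. Lemma 1 gives $\|s\|\le\|e\|$, so all trial points lie in $\mathcal N$, where $\nabla f$ is $L$-Lipschitz.

*Part 1.* We have $f(w_k+\omega s)\le f(w_k)-\omega D+\frac L2\omega^2\|s\|^2$. Thus (3) holds for every trial step $\omega\le2(1-\gamma)D/(L\|s\|^2)$. Since $D\le L\|s\|^2$,

$$\omega_k\ge\min\Big\{1,\frac{2\delta(1-\gamma)D}{L\|s\|^2}\Big\}\ge\frac\sigma L\cdot\frac D{\|s\|^2}.$$

Lemma 2 with $\tau=\sigma/L$ now gives

$$\|y\|\le\|(I-\sigma H/L)e\|\le(1-\sigma/\kappa)\|e\|.\tag{10}$$

*Part 2.* We first bound the step size in terms of $t$. Write

$$w_k+\omega s=[w^*+(1-\omega)h]+\omega(h+s),$$

where $h+s=z+o(\|h\|)$. Apply the quadratic upper bound at the point in brackets. By (9), $g^Tz=E_j$ and (8),

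$$\begin{aligned}f(w_k+\omega s)-f(w_k)&\le\tfrac12[(1-\omega)^2-1]E_0+\omega(1-\omega)E_j+\tfrac L2\omega^2\|z\|^2+o(\|h\|^2)\\&=-\omega D+\tfrac12\omega^2(D-E_j+L\|z\|^2)+o(\|h\|^2)\\&\le-\omega D+\tfrac12\omega^2(1+t^2)D+o(D).\end{aligned}$$

The last line uses $D\ge\mu^2\|e\|^2/L$, which follows from (6).

Let $\bar\omega$ be the largest trial step with $\bar\omega(1+t^2)<2(1-\gamma)$. It does not depend on $k$, so it satisfies (3) for all large $k$. Hence

$$\omega_k\ge\bar\omega\ge\sigma/(1+t^2).\tag{11}$$

Let $G=\|e\|^2-\|y\|^2$. The first inequality in (10) and $\|g\|^2\le LE_0$ give

$$G\ge\sigma(2-\sigma)E_0/L\ge\sigma D/L,$$

so $\|z\|^2\le t^2G/\sigma$. By convexity, $\|y\|^2\le(1-\omega_k)\|e\|^2+\omega_k\|z\|^2$. Rearranging and using (11),

$$\|e\|^2\le G/\omega_k+\|z\|^2\le(1+2t^2)G/\sigma,$$

which proves the claim.

*Part 3.* Here $\bar\omega=1$, so $y=z$. Lemma 1 gives $G\ge\|s\|^2\ge D/L$. Therefore $\|z\|^2\le t^2(\|e\|^2-\|z\|^2)$. □

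Part 1 answers the question of [1] for both losses. For the l2 loss the neighborhood can be made explicit.

**Corollary 1.** *Consider (1) with the l2 loss and data matrix $X$. Let $\varrho$ be the minimum of $|1-y_ix_i^Tw^*|/\|x_i\|$ over the nonzero instances with $y_ix_i^Tw^*\ne1$, or $\infty$ if there are none. Under every truncation rule, $\|w_k-w^*\|<\varrho$ implies*

$$\|w_{k+1}-w^*\|\le\Big(1-\frac{\sigma}{1+2C\|X\|^2}\Big)\|w_k-w^*\|.$$

*Proof.* In this ball $f(w^*+h)-f(w^*)$ is positively homogeneous of degree two. Euler's identity gives $Hh=g$, that is, $e=h$. By Lemma 2 with $\tau=0$, all trial points stay in the ball. Thus (10) applies with $\mu=1$ and $L=1+2C\|X\|^2$. □

## V. Truncation Criteria in TNCG

### A. The Quadratic Criterion

Since $Q_j=-D/2$, the ratio in (5) is $j\Delta_j/D$. It equals one at $j=1$, so (5) requires $j\ge2$.

For examples we use a standard description of CG. Let $u_i$ denote the coordinate vectors, let $H$ be tridiagonal with nonzero off-diagonal entries, and let $g=u_1$. Define the pivots $d_1=H_{11}$ and $d_{i+1}=H_{i+1,i+1}-H_{i,i+1}^2/d_i$. Then

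$$r^{(i)}=\Big(\prod_{m\le i}\frac{-H_{m,m+1}}{d_m}\Big)u_{i+1},\qquad\Delta_i=\frac{\|r^{(i-1)}\|^2}{d_i}.\tag{12}$$

**Theorem 2.** *Let $\mu I\preceq H\preceq LI$, and let (5) hold at step $j$ with forcing term $\eta\in(0,1)$. Then*

$$\|r^{(j)}\|\le(\sqrt\kappa-1)\sqrt{\eta/j}\,\|g\|,\qquad L\|z\|^2\le\frac{(\kappa-1)^2\eta}{4j}D.\tag{13}$$

*In particular, $\|r^{(j)}\|\le\frac{\sqrt\kappa-1}{\sqrt2}\sqrt\eta\,\|g\|$. For each $\kappa>1$, no smaller constant is valid for all such $H$, $g$ and $\eta$.*

*Proof.* Let $p=s^{(j)}-s^{(j-1)}$. Then $p^THp=\Delta_j$, $p\perp r^{(j)}$ and $Hp=r^{(j)}-r^{(j-1)}$. Hence

$$\|r^{(j)}\|^2=r^{(j)T}(H-\sqrt{L\mu}\,I)p.$$

By the Cauchy–Schwarz inequality and $H^2+L\mu I\preceq(L+\mu)H$,

$$\|r^{(j)}\|^2\le\|(H-\sqrt{L\mu}\,I)p\|^2\le(\sqrt L-\sqrt\mu)^2\Delta_j.$$

The first bound follows from $\Delta_j\le\eta D/j$ and $D\le E_0\le\|g\|^2/\mu$.

A CG step is at least as good as a steepest descent step, so the Kantorovich inequality gives $E_j\le(\frac{\kappa-1}{\kappa+1})^2E_{j-1}$. As in [1], this can be written $E_j\le(\kappa-1)^2\Delta_j/(4\kappa)$. The second bound follows from $L\|z\|^2\le\kappa E_j$.

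For optimality, take $1<a<\sqrt\kappa$, $b=\sqrt a(a-1)$, $g=u_1$ and

$$H=\begin{pmatrix}1&\epsilon&0\\\epsilon&a&b\\0&b&a^2+1-a\end{pmatrix}.$$

As $\epsilon\to0$ the eigenvalues tend to $1,1,a^2$, so the condition number is eventually below $\kappa$. By (12), $\Delta_1=1$, $\Delta_2\sim\epsilon^2/a$ and $\|r^{(2)}\|^2\sim\epsilon^2b^2/a^2$. Choosing $\eta=2\Delta_2/(1+\Delta_2)$ gives $\|r^{(2)}\|^2/\eta\to(a-1)^2/2$. Now let $a\uparrow\sqrt\kappa$. □

### B. Rates as a Function of the Forcing Term

**Corollary 2.** *Let Assumption 1 hold and let $\eta=\limsup\eta_k$. Parts 2 and 3 of Theorem 1 hold with*

$$t=\kappa\eta\quad\text{for (4)},\qquad t=(\kappa-1)\sqrt{\eta/8}\quad\text{for (5)}.\tag{14}$$

*If $\gamma<1/2$, there is a constant $\bar c$, depending only on $\gamma$ and $\delta$, such that*

$$\frac{q^2}{1-q^2}\le\bar c\,\min\{\kappa,t^2\}.\tag{15}$$

*Proof.* Under (4), $\|z\|\le\eta_k\|g\|/\mu$, and (6) gives $L\|z\|^2\le\kappa^2\eta_k^2D$. Under (5), either $z=0$ or (13) holds with $j\ge2$. Thus every number greater than $t$ is a level, and we pass to the limit in Theorem 1.

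In (15), the term $\kappa$ comes from part 1. The term $t^2$ comes from part 3 if $t^2<1-2\gamma$, and from part 2 otherwise. □

For $\eta=0$ and $\gamma<1/2$ we recover both conclusions of [1, Theorem 2].

The corollary also improves the known estimate for small forcing terms under (5). Passing through the residual bound of [1] gives $\|z\|\le\frac12\kappa(\kappa-1)\sqrt\eta\,\|e\|$, which is a contraction only for $\eta=O(\kappa^{-4})$. Part 3 already applies when $\eta$ is a small multiple of $\kappa^{-2}$.

### C. Matching Lower Bounds

**Theorem 3.** *Let $\gamma\in(0,1/2)$ and $\delta\in(0,1)$. There is $c>0$, depending only on $\gamma$ and $\delta$, with the following property. Take any $\kappa\ge1/c$, any constant forcing term $\eta\in(0,1)$ and either criterion, and define $t$ by (14). Then there are a function on $\mathbb R^2$ or $\mathbb R^3$, satisfying Assumption 1 and (2) with $L/\mu=\kappa$, and a starting point, such that Algorithm 1 gives*

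$$\|w_k-w^*\|=\rho^{k-1}\quad\text{for all }k,\qquad\frac{\rho^2}{1-\rho^2}\ge c\min\{\kappa,t^2\}.$$

*If $t\ge1/c$, the unit step is rejected at every iteration.*

The proof is in Appendix A. The errors form an exact geometric sequence, so (15) cannot be improved in order by changing the norm or by averaging over iterations. Table I lists the resulting regimes.

| Residual criterion | Quadratic criterion | Worst-case Q-factor |
|---|---|---|
| $\eta\le\kappa^{-1}$ | $\eta\le\kappa^{-2}$ | $q\asymp t$ |
| $\kappa^{-1}\le\eta\le\kappa^{-1/2}$ | $\kappa^{-2}\le\eta\le\kappa^{-1}$ | $1-q\asymp t^{-2}$ |
| $\kappa^{-1/2}\le\eta<1$ | $\kappa^{-1}\le\eta<1$ | $1-q\asymp\kappa^{-1}$ |

TABLE I: Worst case under Assumption 1, for large $\kappa$ and $\gamma<1/2$. The symbol $\asymp$ hides constants depending only on $\gamma$ and $\delta$.

The functions in Theorem 3 need not have the form (1). For a fixed forcing term, the slowest order is attained within (1).

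**Theorem 4.** *Fix $\gamma\in(0,1/2)$, $\delta\in(0,1)$, a constant forcing term $\eta\in(0,1)$ and either criterion. There is $c'=c'(\gamma,\eta)$ such that the following holds for some l2-loss SVM problems with $n\le4$ and arbitrarily large $\kappa$. From suitable starting points arbitrarily close to $w^*$, every iteration of Algorithm 1 takes at most three CG steps, accepts the unit step, and satisfies*

$$\|w_{k+1}-w^*\|\ge(1-c'/\kappa)\|w_k-w^*\|.$$

The proof is in Appendix B. For the residual criterion, the theorem shows that the factor $\eta$ of the smooth theory [2] fails for the l2 loss in every norm. That example has instances exactly on the margin at $w^*$. The example for the quadratic criterion has none, and its objective is quadratic near $w^*$.

## VI. Preconditioning in TNCG

Suppose that CG is preconditioned by positive definite matrices $M_k$ and, as in [1], that (4) is measured in the $M_k^{-1}$-norm.

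**Corollary 3.** *Let Assumption 1 hold, and let $M_k\to M$ with $M$ positive definite. Replace (2) by $\mu M\preceq H\preceq LM$. Then Theorem 1 and Corollary 2 hold in the $M$-norm.*

*Proof.* Convergence to $w^*$ is shown in [1, Section VI-B]. Iteration $k$ is an unpreconditioned iteration in the variables $M_k^{1/2}w$. For each small $\epsilon>0$ and all large $k$, we have $(\mu-\epsilon)M_k\preceq H\preceq(L+\epsilon)M_k$ on $\mathcal N$. The one-iteration estimates above therefore hold in the $M_k$-norm with these constants. The ratio of this norm to the $M$-norm tends to one uniformly. Let $k\to\infty$ and then $\epsilon\to0$. □

The preconditioner used in [1] is a convex combination of $I$ and $\operatorname{diag}(H_k)$. It converges for logistic regression, and for the l2 loss when no instance satisfies $y_ix_i^Tw^*=1$.

## VII. Conclusions

For strongly convex functions with semismooth gradient, unpreconditioned TNCG converges Q-linearly under every truncation rule that takes at least one CG step. For large $\kappa$ and $\gamma<1/2$, we determined its worst-case local rate up to constants under both the residual and the quadratic criterion. These worst-case results are compatible with the good behavior of large forcing terms observed in [1].

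Two cases are not settled here. One is a sequence of preconditioners that does not converge. The other is the exact joint dependence on $\kappa$ and $\eta$ within the smaller class (1).

## Appendix A: Proof of Theorem 3

We construct one slow step and then make it repeat by a reflection. In this appendix, subscripts on $e,g,r,p$ denote coordinates. Implied constants depend only on $\gamma$ and $\delta$.

Fix $\zeta_0>0$ with $\delta(1-\gamma)<\zeta_0^2<1-\gamma$. We choose a large constant $\lambda_0$, then a large constant $T_0$, and take $K\ge T_0$. Put

$$t_K=K\eta\ \text{ for (4)},\qquad t_K=K\sqrt\eta\ \text{ for (5)},\qquad T=\min\{K,t_K^2\}.$$

**Step 1: three linear systems.** Let $0<\zeta\le\zeta_0$ and $\lambda_0\le\lambda\le K/2$. Each system has $I\preceq H\preceq KI$ and $g=He$, where $e$ is a positive unit vector with $e_1=\zeta$ and $e_2^2\ge\gamma/2$. Thus $g_2\asymp\lambda$ and $E_0\ge\gamma\lambda/2$. We verify that the relevant CG iterate satisfies

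$$\|z-\zeta u_1\|=O(\zeta/\lambda),\qquad\|Hz\|=O(\zeta),\tag{16}$$

with constants independent of $\lambda_0$.

*(a)* Let $H=\operatorname{diag}(1,\lambda)$. The first CG step length is $\alpha=O(1/\lambda)$. Its residual has $r_1=\zeta(1-\alpha)$ and, by orthogonality to $g$, $r_2=O(\zeta^2/\lambda)$. So (16) holds at $j=1$, the ratio in (4) is $O(\zeta/\lambda)$, and $E_0\le\lambda$.

The other two systems use $H=\operatorname{diag}(1,\lambda,K)$ and $g_3\ge\zeta\lambda/K$. The second residual $r$ is nonzero and orthogonal to $g$ and $Hg$. Therefore

$$r_2g_2=-r_1\zeta\frac{K-1}{K-\lambda},\qquad r_3g_3=r_1\zeta\frac{\lambda-1}{K-\lambda}.$$

It follows that $r_1\ne0$, $|r_2|=O(|r_1|/\lambda)$ and $|r_3|\le2|r_1|$. The identity $r^Te=r^TH^{-1}r$ becomes

$$r_1\zeta(1+O(1/\lambda))=r_1^2(1+O(1/\lambda)).$$

Hence $r_1=\zeta(1+O(1/\lambda))$, and (16) holds at $j=2$. In particular $\|r^{(2)}\|\le c_1$ for a constant $c_1\ge1$ independent of $\lambda_0$.

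*(b)* Take $g_3=\zeta\lambda/K$. Then $e_3\le1/K$, which ensures $e_2^2\ge\gamma/2$, and $E_0=O(\lambda)$. The first step length satisfies $\alpha\lambda=1+O(\lambda^{-2})$, so $\Delta_1\asymp\lambda$.

The first and third coordinates of $r^{(1)}$ are $\zeta(1-\alpha)$ and $\zeta(\lambda/K-\alpha\lambda)$. The latter has absolute value at least $\zeta/3$. Orthogonality to $g$ bounds the second coordinate and gives $\|r^{(1)}\|=O(\zeta)$. The next CG direction

$$p=-r^{(1)}-\frac{\|r^{(1)}\|^2}{\|g\|^2}g$$

therefore has $|p_3|\ge\zeta/4$. Consequently $\Delta_2=\|r^{(1)}\|^4/p^THp=O(\zeta^2/K)$. The ratio in (5) at $j=2$ is thus $O(\zeta^2/(K\lambda))$.

*(c)* Suppose that $\eta\le1/\lambda_0$ and $(K\eta)^2\ge T_0$. Take $\zeta=\zeta_0$, $\lambda=\lambda_0$ and $g_3=c_1/\eta$. Then $e_3^2\le c_1^2/T_0\le\gamma/2$, and

$$c_1\le\eta\|g\|\le c_1+1.$$

Since $K\ge2\lambda$, one of $|1-\alpha\lambda|$ and $|1-\alpha K|$ is at least $1/3$. So $\|r^{(1)}\|\ge\min\{g_2,g_3\}/3>c_1+1$ for large $\lambda_0$. Criterion (4) therefore stops exactly at $j=2$. Also $E_0\le\lambda_0+c_1^2/(K\eta^2)$.

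**Step 2: choice of the system and of a step size $\omega$.**

*Case I: $T<T_0$.* Here $T=t_K^2$. Take $\lambda=K/2$, $\zeta=c_2t_K$ and $\omega=1$. Use (a) for (4) and (b) for (5). If the constant $c_2$ is small enough, then $\zeta\le\zeta_0$, the ratio computed above is at most $\eta$, and $\|z\|^2<1-2\gamma$. We have $E_0\asymp K$.

*Case II: $T\ge T_0$.* Take $\zeta=\zeta_0$, and let $\omega$ be the power of $\delta$ in $(\delta/T,1/T]$. Let $c_3\ge1$ bound the implied constants in the ratios of (a) and (b).

- For (5), use (b) with $\lambda=\max\{\lambda_0,c_3/(K\eta)\}$.
- For (4) with $\eta\le1/\lambda_0$, use (c).
- For (4) with $\eta>1/\lambda_0$, use (a) with $\lambda=c_3\lambda_0$.

For large $T_0$, each choice has $\lambda\le K/2$ and $E_0=O(K/T)$.

In both cases the criterion returns a step $s$ satisfying (16), and $E_0/\omega=O(K)$.

**Step 3: a quadratic on which the line search selects $\omega$.** Put

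$$y=e+\omega s,\qquad\rho=\|y\|,\qquad\hat y=y/\rho,\qquad\ell=\frac{E_0-g^T\hat y}{1-e^T\hat y}.$$

We claim that $\ell\asymp E_0/\omega$. In Case I, (16) gives $\rho\asymp\zeta$, $e^T\hat y=\zeta+O(1/\lambda)$ and $g^T\hat y=e^THz/\rho=O(1)$. The claim follows.

In Case II let $\epsilon=1/\lambda_0+1/T_0$. By (16), both $e^Tz$ and $\|z\|^2$ equal $\zeta_0^2+O(\epsilon)$, and $D/E_0=1+O(\epsilon)$. Since $\omega\le\epsilon$,

$$\begin{aligned}1-\rho&=\omega(1-\zeta_0^2+O(\epsilon)),\\1-(e^T\hat y)^2&=\omega^2\big(\|z\|^2-(e^Tz)^2\big)/\rho^2\asymp\omega^2,\\E_0-g^T\hat y&=\big((\rho-1)E_0+\omega D\big)/\rho=\omega E_0(\zeta_0^2+O(\epsilon)).\end{aligned}\tag{17}$$

As $e^T\hat y>0$, the claim follows again. For large $T_0$ we thus have $1\le\ell=O(K)$ in both cases.

Let $\hat n=(e-\hat y)/\|e-\hat y\|$, $P=I-\hat n\hat n^T$ and $R=I-2\hat n\hat n^T$, so that $Re=\hat y$. Define

$$v=P(g-e),\qquad A=\ell\,\hat n\hat n^T+P+\frac{vv^T}{v^Te}.$$

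Because $Pe=(e+\hat y)/2$ and $g^Ty=E_0-\omega D\ge0$, we have $v^Te\ge E_0/2-1\ge E_0/4$. Also $\|v\|^2\le\|(H-I)e\|^2\le KE_0$. Using $\ell=\hat n^Tg/\hat n^Te$, we obtain

$$I\preceq A\preceq O(K)I,\qquad Ae=g,\qquad RAR=A.$$

Thus $F(w)=\frac12w^TAw$ satisfies $F(e)-F(y)=\frac12(1-\rho^2)E_0$. In Case I this exceeds $\gamma E_0\ge\gamma D$, so the unit step satisfies (3) strictly for $F$.

In Case II, a step $\theta$ satisfies (3) for $F$ exactly when

$$b(\theta):=\theta\,s^TAs/(2D)\le1-\gamma.$$

Since $F(e)-F(y)=\omega D(1-b(\omega))$, (17) gives $b(\omega)=\zeta_0^2+O(\epsilon)$. For small $\epsilon$ this lies strictly between $\delta(1-\gamma)$ and $1-\gamma$. Hence $\omega$ passes strictly and every larger trial step fails strictly.

**Step 4: prescribing the Hessian at $e$.** Let $B=H-A$, so that $Be=0$. For small $\nu>0$, take a smooth $\chi:[0,\infty)\to[0,1]$ that equals one near zero, vanishes on $[\nu,\infty)$, and satisfies

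$$|a\chi'(a)|+|a^2\chi''(a)|\le\nu.$$

A fixed smooth step function of $(\log a)/N$ has these properties for large $N$. Writing $w=\tau e+w^\perp$ with $w^\perp\perp e$, set

$$\psi(w)=\tfrac12\chi(\|w^\perp\|/\tau)\,w^{\perp T}Bw^\perp\quad\text{for }\tau>0,$$

and $\psi(w)=0$ otherwise. Define $f(w)=F(w)+\psi(w)+\psi(Rw)$. For small $\nu$, the supports of the last two terms meet only at zero.

The function $f$ is $R$-invariant, positively homogeneous of degree two, and smooth away from zero. The first and second derivatives of the cutoff factor with respect to $w$ are $O(\nu/\|w^\perp\|)$ and $O(\nu/\|w^\perp\|^2)$. Therefore $\nabla^2\psi=\chi B+O(\nu\|B\|)$.

Up to this error, $\nabla^2f$ is a convex combination of $A$ with $H$ or with $RHR$. For small $\nu$, (2) thus holds on the whole space with $\mu=1/2$ and $L=c_4K$, for a constant $c_4$. Homogeneity gives $\nabla^2f(w)w=\nabla f(w)$ and directional differentiability of $\nabla f$ at zero. So $\nabla f$ is semismooth at $w^*=0$.

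At $e$ we have $f(e)=F(e)$, $\nabla f(e)=g$ and $\nabla^2f(e)=H$. Since $|\psi(w)|\le\nu^2\|B\|\|w\|^2$, the finitely many strict inequalities of Step 3 persist for small $\nu$. Algorithm 1 therefore maps $e$ to $\rho Re$. With a constant forcing term, the algorithm commutes with $R$ and with positive scaling. Hence $w_k=\rho^{k-1}R^{k-1}e$.

In Case I we have $\rho^2\asymp T$. In Case II we have $1-\rho^2\asymp1/T$, $\rho\ge1/2$ and $\omega<1$. Finally take $K=\kappa/(2c_4)$, so that $t_K\asymp t$ and $T\asymp\min\{\kappa,t^2\}$. If $c$ is small, then $\kappa\ge1/c$ ensures $K\ge T_0$, and $t\ge1/c$ puts us in Case II. □

## Appendix B: Proof of Theorem 4

We take $C=1/2$ and specify each instance through the product $y_ix_i$. Limits refer to $K\to\infty$ with the other parameters fixed. Both examples start from $g=u_1$ and

$$H=I+KB,\qquad B=\sum_{i=1}^{n-1}\epsilon_ib_ib_i^T,\qquad b_i=\theta_{i-1}u_i-\theta_iu_{i+1},$$

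where $\epsilon_i,\theta_i>0$ and $\theta_0=1$. For $i<n$ the pivots are $d_i=K\epsilon_i\theta_{i-1}^2+\pi_i$, with $\pi_1=1$ and $\pi_{i+1}=1+K\epsilon_i\theta_i^2\pi_i/d_i$. By induction, $1\le\pi_i=O(1)$. By (12), $r^{(i)}$ is a positive multiple of $u_{i+1}$, and

$$0<\theta_i-\|r^{(i)}\|=O(1/K),\qquad K\Delta_i\to1/\epsilon_i\qquad(1\le i<n).\tag{18}$$

### A. The Quadratic Criterion

Take $n=4$, all $\theta_i=1$, and $(\epsilon_1,\epsilon_2,\epsilon_3)=(1,\epsilon,1)$ with $\epsilon=\eta/3$. The six instances $\pm\sqrt{K\epsilon_i/2}\,b_i$ give $f(w)=\text{const}+\frac12w^THw$ near $w^*=0$. Here $\kappa\asymp K$.

By (18), the ratio in (5) tends to $2/(1+\epsilon)>1$ at $j=2$, and to $3\epsilon/(1+2\epsilon)<\eta$ at $j=3$. For large $K$, CG therefore stops at $j=3$ with residual $\rho u_4$, where $\rho=1-O(1/K)$.

Start from a small positive multiple of $e=H^{-1}u_1$. The unit step is accepted because $f$ is quadratic there and $\gamma<1/2$. The coordinate reversal $J$ commutes with $H$, so $z=\rho Je$. By symmetry and scaling, every iteration multiplies the norm of the error by $\rho$.

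### B. The Residual Criterion

Take $n=3$, $(\theta_1,\theta_2)=(\theta,\eta)$ and $(\epsilon_1,\epsilon_2)=(1,\epsilon)$. Choose $\theta>\eta$ with $1+\theta^{-2}>\eta^{-2}$, and choose a small $\epsilon>0$ with $2\gamma(1+\epsilon)\le1$. The positive unit null vector $v$ of $B$ is proportional to $(1,1/\theta,1/\eta)$, so its coordinates satisfy

$$v_1^2+v_2^2>\tfrac12>v_3^2.\tag{19}$$

By (18), criterion (4) stops at $j=2$ for large $K$.

**A repeating step.** The matrix $H$ is positive definite and irreducible with nonpositive off-diagonal entries, so $H^{-1}$ has positive entries. Hence $e=H^{-1}u_1$ and $z=\|r^{(2)}\|H^{-1}u_3$ are positive vectors. Rows three and two of $He=u_1$ give, in turn, $b_2^Te>0$ and $b_1^Te>0$. Rows one and two of $Hz=r^{(2)}$ give $b_1^Tz<0$ and $b_2^Tz<0$.

Let $a_i=\sqrt{K\epsilon_i}\,b_i$ and $\rho=\|z\|/\|e\|$. Let $R=I-2\hat n\hat n^T$ be the reflection with $Re=z/\rho$. Define the $R$-invariant function

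$$\phi(h)=\tfrac12\|h\|^2+\tfrac12\sum_{i=1}^2\big[(a_i^Th)_+^2+(a_i^TRh)_+^2\big].$$

Its condition number is of order $K$. By the signs above, $\phi(h)=\frac12h^THh$ near $e$.

Since $H^{-1}\to vv^T$, the numbers $\|e\|^2,E_0,E_1,E_2$ all tend to $v_1^2$. By (7) and (18),

$$K(\|e\|^2-\|z\|^2)=K\sum_{i<2}m_i(E_i^2-E_2^2)\ \to\ 2S,\qquad S:=v_1^2+\frac{v_1^2+v_2^2}{\epsilon}.$$

Thus $1-\rho=O(1/K)$. Moreover, by (19),

$$K(\phi(e)-\phi(z))=\tfrac K2(1-\rho^2)E_0\ \to\ S>\frac1{2\epsilon}\ge\gamma\Big(1+\frac1\epsilon\Big)=\lim\gamma KD.$$

So for large $K$ the unit step is accepted. Algorithm 1 applied to $\phi$ then generates $\rho^{k-1}R^{k-1}e$.

**Independence of $a_1,a_2,\hat n$.** To realize $\phi$ as an SVM objective we need $v^T\hat n\ne0$. Equivalently, $e$ and $z$ must make different angles with $v$. With $B^+$ the pseudoinverse,

$$H^{-1}=vv^T+B^+/K+O(K^{-2}).$$

The ratio of the tangents of the two angles therefore tends to

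$$\frac{\|B^+u_1\|/v_1}{\|B^+u_3\|/v_3}.\tag{20}$$

As $\epsilon\to0$, $\epsilon B^+$ tends to a positive multiple of $pp^T$, where

$$p=\big(v_1v_3^2,\ v_2v_3^2,\ -v_3(v_1^2+v_2^2)\big)$$

is orthogonal to $v$ and $b_1$. So (20) tends to $v_3^2/(v_1^2+v_2^2)$, which is less than one by (19). Fix $\epsilon$ small enough that (20) is below one, and then take $K$ large. The three vectors are now independent. Hence there is $w^\circ$ with

$$a_1^Tw^\circ=a_2^Tw^\circ=-1,\qquad Rw^\circ=w^\circ.$$

**The data set.** Choose an integer $N>\|w^\circ\|^2$, and put

$$\beta=\|w^\circ\|^2/N,\qquad\lambda=1/(1-\beta),\qquad w^*=w^\circ/\sqrt\lambda.$$

Then $\|w^*\|^2=N\beta(1-\beta)$. Let $p_0=w^*/\|w^*\|,p_1,p_2$ be an orthonormal basis. We use three groups of instances, and list their contributions to $f(w^*+h)$ for small $h$, up to additive constants.

- The instances $-\sqrt\lambda\,a_i$ and $-\sqrt\lambda\,Ra_i$, for $i=1,2$, contribute $\lambda(\phi(h)-\frac12\|h\|^2)$.
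- $N$ copies of $\beta w^*/\|w^*\|^2$ contribute $-h^Tw^*+\frac{\lambda-1}2(p_0^Th)^2$.
- The instances $\pm\sqrt{(\lambda-1)/2}\,p_i$, for $i=1,2$, contribute $\frac{\lambda-1}2[(p_1^Th)^2+(p_2^Th)^2]$.

The regularizer contributes $h^Tw^*+\frac12\|h\|^2$. Summing gives $f(w^*+h)=f(w^*)+\lambda\phi(h)$ for small $h$, so $w^*$ is the minimizer.

The factor $\lambda$ changes neither $\kappa$ nor the iterates. Starting from $w^*$ plus a small positive multiple of $e$, every iteration therefore multiplies the norm of the error by $\rho=1-O(1/\kappa)$. □
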